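\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumitem}

\newcommand{\ADS}{\emph{ADS}}
\newcommand{\Runtime}{\emph{Runtime}}
\newcommand{\eqdef}{\stackrel{\mathit{def}}{=}}
\newcommand{\PosReals}{\mathbb{R}_{\ge 0}}
\newcommand{\Vehicles}{{\cal C}}
\newcommand{\bb}{\hat b}

\begin{document}

\title{Completeness Thresholds for Free Space Coordination of Autonomous Driving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper compares the free space coordination of autonomous driving systems (\ADS), introduced by Bozga and Sifakis, with all coordination schemes that tolerate emergency stops. Vehicles start at rest and follow itineraries on an arbitrary map, with accelerations in $[-b,a]$. A faulty vehicle stops along its itinerary with an unknown, time-varying deceleration in $[b,\bb]$. We call free spaces complete if every plan tolerating such faults is matched, vehicle by vehicle, by a free space run that is slower by a factor depending only on $a$, $b$ and $\bb$.

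We determine exactly when this holds. For two or more simultaneous faults, free spaces are complete if and only if $\bb>b$, and the best factor is of order $(1-b/\bb)^{-1/2}$ as $\bb$ approaches $b$. For a single fault, they are complete if and only if $\bb>a+2b$. The counterexamples use braking distances that are large compared to junctions.

Above these thresholds, a fixed passing order is all that must be retained from the plan. It defines a \Runtime\ that respects the free space contract. Greedy vehicles then achieve the constant factor up to a distance $O(\Delta t^2)$, where $\Delta t$ is the control period, provided the plan keeps a margin of that size.

\keywords{Autonomous driving systems \and Assume-guarantee contract \and Free space policy \and Fault tolerance \and Pursuit game \and Completeness.}
\end{abstract}

\section{Introduction}

Correct by design methods for autonomous driving systems (\ADS) obtain safety by restricting what vehicles may do. Their value depends on two properties. The restriction must exclude collisions, and it must leave behaviors nearly as efficient as the best acceptable ones. The second property is harder to establish, because it involves a comparison with every other way of coordinating the vehicles.

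Bozga and Sifakis \cite{BS22} establish the first property for a simple architecture. A \Runtime\ gives each vehicle an exclusive and irrevocable \emph{free space} on its itinerary, and the vehicle remains able to stop within it. Two assume-guarantee contracts then imply safety on any map. Later work applies the principle to autopilots with local knowledge \cite{BS24}, and efficient speed policies for a given free space are studied in \cite{WLS20}. These results do not tell how much is lost by adopting free spaces in the first place.

The loss could be large, since a free space contains the whole braking distance and other safety models reserve less. Responsibility-Sensitive Safety \cite{RSS} lets a vehicle count on the distance its leader needs to stop. Such relative braking arguments are common in platoon control \cite{LGS98,TC17,BKVM26}. The Safety Force Field \cite{SFF} separates braking maneuvers in space-time, so their paths may overlap. Supervisors can also coordinate the accelerations of several vehicles at an intersection \cite{AQF17}; a recent survey of contingency planning is \cite{Survey26}. In railways, absolute and relative braking have been compared by simulation \cite{QWG20}. We know of no earlier comparison that covers arbitrary maps and arbitrary fault tolerant coordination.

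Any collision-free plan with some clearance can be slowed down until braking distances fit in that clearance, by the time scaling of \cite{Hol84}. The factor needed is proportional to the top speed and diverges as the clearance vanishes. We ask for a factor that depends on neither, nor on the map or the number of vehicles. When there is one, we say that free spaces are \emph{complete}.

We consider vehicles that start at rest, keep to their itineraries and control their acceleration in $[-b,a]$. A \emph{fault} is an emergency stop whose deceleration varies unpredictably between the guaranteed value $b$ and a maximal value $\bb$. A plan is \emph{$k$-tolerant} if collisions can be avoided whenever at most $k$ vehicles fail simultaneously. The other vehicles may react centrally, with no delay and exact knowledge of the state, and they may escape by accelerating. Our main result is that
\[
\mbox{free spaces are complete for $k$ faults}
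\quad\Longleftrightarrow\quad
\left\{\begin{array}{ll}
\bb>b & \mbox{ if } k\ge 2,\\
\bb>a+2b & \mbox{ if } k=1.
\end{array}\right.
\]
For $k\ge2$ and fixed $a,b$, the best factor is $\Theta((1-b/\bb)^{-1/2})$ as $\bb$ approaches $b$. For the values $a=2.5\,m/s^2$ and $b=3.4\,m/s^2$ used in \cite{BS22}, with $\bb=8\,m/s^2$, it is less than $2.33$.

Completeness is proved in two steps. First, we show that above the thresholds a tolerant plan maintains, some distance ahead of each vehicle, an exclusive zone whose length is proportional to the square of the speed. For two faults this is the range of possible stopping positions, familiar from \cite{RSS,SFF}. For one fault the zones are obtained from a pursuit game. Second, we place the vehicles \emph{inside} these zones, which become free spaces once time is dilated by a constant.

The resulting \Runtime\ only enforces a passing order. Executing a plan through its passing order is a known technique in robotics \cite{Gre14,CGF16}. Here it comes with a bound on the progress of every vehicle under the greedy speed policy of \cite{BS22}. With a control period $\Delta t$, this bound requires a margin $O(\Delta t^2)$ in the plan and holds up to the same distance.

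Section~\ref{sec:maps} describes maps by their conflicts, and Section~\ref{sec:model} defines contracts, tolerant plans and completeness. Section~\ref{sec:zones} derives exclusive zones from fault tolerance. Section~\ref{sec:policies} turns them into free space policies. Section~\ref{sec:limits} proves that the thresholds are exact, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Map Representation}\label{sec:maps}

In \cite{BS22}, a map is a metric graph with a junction relation on its edges. We only need to know which positions two vehicles cannot occupy together, as in the coordination diagrams of \cite{OL89}.

Let $\Vehicles$ be a finite set of vehicles. Each has an itinerary, whose positions are identified with their distance $\xi\ge0$ from the origin. Beyond the destination, the itinerary is prolonged by a half-line on which nothing is met. For distinct vehicles $p,q$, the map determines a \emph{conflict set} $X_{pq}$, open in $\PosReals^2$, with $(\xi,\zeta)\in X_{pq}$ iff $(\zeta,\xi)\in X_{qp}$. The vehicles \emph{collide} when their pair of positions is in $X_{pq}$. Intervals $\langle I_c\rangle_{c\in\Vehicles}$ are \emph{non-crossing} if
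\[
(I_p\times I_q)\cap X_{pq}=\emptyset\qquad\mbox{for all } p\neq q .
\]
A shared lane contributes a diagonal strip to $X_{pq}$, and a shared junction contributes a rectangle. As no shape is assumed, the representation also covers two-dimensional vehicles whose itineraries include lane changes or passing maneuvers.

A property holds \emph{with margin} $\varepsilon\ge0$ if it holds when every $X_{pq}$ is replaced by $X_{pq}+[0,\varepsilon]^2$. This amounts to lengthening the vehicles by $\varepsilon$ at the rear.

\section{The \ADS\ Dynamic Model}\label{sec:model}

\subsection{Runs and Free Space Contracts}

We fix $a>0$ and $\bb\ge b>0$, and let $B(v)\eqdef v^2/(2b)$ be the braking distance. A \emph{trajectory} is a function $x$ of time whose speed $v=\dot x$ is non-negative and Lipschitz, with $-b\le\dot v\le a$ almost everywhere. For $0\le\alpha\le1/(2b)$ it satisfies
\begin{equation}\label{eq:mono}
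0\;\le\;\frac{d}{dt}\,(x+\alpha v^2)\;=\;v\,(1+2\alpha\dot v)\;\le\;(1+2\alpha a)\,v .
\end{equation}
In particular, the stopping position $x+B(v)$ never decreases. A \emph{run} gives each vehicle a trajectory on $[0,\infty)$ that starts at position $0$ with speed $0$.

The architecture of \cite{BS22} works in cycles of duration $\Delta t$. At the start of a cycle, vehicle $c$ has position $y_c$ and speed $w_c$, and receives a \emph{limit position} $\pi_c\le\infty$. Its free space is $[y_c,\pi_c]$. With primes denoting values at the next cycle, the contracts are as follows:
\begin{itemize}
\item assuming $y_c+B(w_c)\le\pi_c$, the vehicle guarantees $y_c'\ge y_c$, $w_c'\ge0$ and $y_c'+B(w_c')\le\pi_c$;
\item assuming that the free spaces are non-crossing and that the vehicles stay in them, the \Runtime\ guarantees that $\pi_c'\ge\pi_c$ and that the new free spaces are non-crossing.
\end{itemize}
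Suppose the contracts are respected and the vehicles move along trajectories. By (\ref{eq:mono}), the interval from each vehicle to its stopping position stays in its free space throughout the cycle. This leads to a notion independent of $\Delta t$.

\begin{definition}[free space run]
A run $\langle y_c\rangle$, with speeds $w_c$, is a free space run if the intervals $[\,y_c(t),\,y_c(t)+B(w_c(t))\,]$ are non-crossing at every time $t$.
\end{definition}

\subsection{Fault Tolerant Plans}

A \emph{plan} is a run $\langle x_c\rangle$, with speeds $v_c$, in which every trip is completed, that is, $x_c(t)\to\infty$. It stands for the fault-free behavior of an arbitrary coordination scheme, which may also have chosen the itineraries.

Suppose the vehicles of a set $P$ fail at time $s$. Each of them then decelerates according to a measurable \emph{braking profile} $[s,\infty)\to[b,\bb]$ until it stops, and remains stopped. A \emph{response} maps the profiles to trajectories of the other vehicles on $[s,\infty)$, starting from their planned positions and speeds. It must be non-anticipative \cite{EK72}: profiles that agree on $[s,t)$ give trajectories that agree on $[s,t]$.

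\begin{definition}[tolerant plan]
For $k\ge1$, a plan is $k$-tolerant if it is collision-free and, for every time $s$ and every set $P$ of at most $k$ vehicles, some response avoids all collisions for all braking profiles.
\end{definition}

\begin{definition}[completeness]
A run $\langle y_c\rangle$ $K$-simulates a plan $\langle x_c\rangle$ on the same itineraries if $y_c(Kt)\ge x_c(t)$ for all $c$ and $t$. The price $K_k=K_k(a,b,\bb)$ is the infimum of the $K>0$ such that every $k$-tolerant plan, for any map and set of vehicles, is $K$-simulated by a free space run. Free spaces are complete for $k$ faults if $K_k<\infty$.
\end{definition}

Note that simulation bounds the arrival time of each vehicle at each position. Hence it also bounds the last arrival time and any positively weighted sum of arrival times.

\section{Exclusive Zones implied by Fault Tolerance}\label{sec:zones}

Given a plan and constants $0<\alpha<\beta\le1/(2b)$, we define
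\[
\Lambda_c(t)\eqdef x_c(t)+\alpha\,v_c(t)^2,\qquad \Pi_c(t)\eqdef x_c(t)+\beta\,v_c(t)^2 .
\]
Both functions are continuous and, by (\ref{eq:mono}), non-decreasing from $0$ to $\infty$. We call $[\Lambda_c(t),\Pi_c(t)]$ the \emph{zone} of $c$. The plan is \emph{$(\alpha,\beta)$-exclusive} if the zones are non-crossing at every time. The proofs of this section consider one conflicting pair of positions at a time, so they also hold with any margin.

\subsection{Two Faults}

\begin{proposition}\label{prop:two}
If $\bb>b$, every $2$-tolerant plan is $(1/(2\bb),\,1/(2b))$-exclusive.
\end{proposition}
\begin{proof}
A vehicle failing at time $t$ can stop at any position of its zone, using a constant deceleration in $[b,\bb]$. If two zones contained conflicting positions, the two vehicles could fail and stop there. \qed
\end{proof}

Note that the same conclusion follows from one fault if the response is required to be braking at rate $b$. Suppose the zones of $p$ and $q$ contain conflicting positions $\xi$ and $\zeta$ at time $t$. Consider the first times at which $\Pi_p=\xi$ and $\Pi_q=\zeta$, and let the later one be $s\le t$, say for $q$. By monotonicity, the zone of $p$ contains $\xi$ at time $s$. If $p$ fails then and stops at $\xi$, the response stops $q$ at $\zeta$.

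\subsection{One Fault}

With one fault and an unrestricted response, the other vehicle can dodge. We assume throughout this subsection that $\bb>a+2b$, that is,
\[
\theta\eqdef\frac{a+b}{\bb-b}<1 .
\]
Thus, the range of accelerations of a faulty vehicle is wider than that of a healthy one.

Fix $(\xi,\zeta)\in X_{pq}$. In a given state, let $v_p,v_q$ be the speeds of $p$ and $q$, and let $d_p,d_q$ be their remaining distances to $\xi$ and $\zeta$. We say that $q$ is \emph{committed} if $0\le d_q<B(v_q)$. In this case we put
\[
\omega\eqdef\sqrt{v_q^2-2bd_q},\qquad
E\eqdef\frac{\sqrt{v_q^2+2ad_q}-v_q}{a},\qquad
L\eqdef\frac{v_q-\omega}{b}.
\]
These are the least speed at which $q$ can reach $\zeta$, and the shortest and longest times it can take. Let $D_u(v,T)\eqdef\int_0^T(v-u\tau)^+\,d\tau$ be the distance covered in time $T$ when braking at rate $u$ from speed $v$. We define
\[
\varphi\eqdef d_p-D_{\bb}(v_p,L),\qquad \psi\eqdef D_b(v_p,E)-d_p .
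\]
Intuitively, $\varphi\ge0$ says that $p$ can be as late as $q$, and $\psi\ge0$ says that it can be as early. Both depend continuously on the state.

\begin{lemma}\label{lem:compare}
Let $q$ be committed, $v_p>0$, $0<S\le L$ and $\mu\ge1$. If
\[
\mu\theta v_p<v_q\qquad\mbox{and}\qquad d_q-v_qS+bS^2/2\;\le\;\mu\,(a+b)S^2/2,
\]
then $D_{\bb}(v_p,L)<D_b(v_p,S)$. In particular, $\varphi+\psi>0$ whenever $q$ is committed, $d_q>0$ and $0<\theta v_p<v_q$.
\end{lemma}
\begin{proof}
If $v_p\le\bb S$, then $D_{\bb}(v_p,L)=D_{\bb}(v_p,S)<D_b(v_p,S)$. Otherwise
\[
D_b(v_p,S)-D_{\bb}(v_p,S)=(\bb-b)S^2/2 .
\]
Let $\rho=v_p/v_q$, so that $\rho<1/(\mu\theta)\le\bb/b$. For $0\le\tau\le L$ we have $v_q-b\tau\ge0$, hence $(v_p-\bb\tau)^+\le\rho\,(v_q-b\tau)$. Since $\int_0^L(v_q-b\tau)\,d\tau=d_q$, we obtain
\[
D_{\bb}(v_p,L)-D_{\bb}(v_p,S)\le\rho\,(d_q-v_qS+bS^2/2)<(\bb-b)S^2/2 .
\]
This proves the first claim. The second follows with $S=E$ and $\mu=1$, because $d_q=v_qE+aE^2/2$. \qed
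\end{proof}

The next lemma exhibits a stable bridge, in the terminology of \cite{KS88}: the faulty vehicle can maintain $\varphi,\psi\ge0$ until a collision occurs.

\begin{lemma}\label{lem:capture}
Suppose $p$ fails at a time $s$ when $q$ is committed, $\theta v_p<\omega$, $\varphi\ge0$ and $\psi\ge0$. Then, for every response, some braking profile makes $p$ and $q$ collide.
\end{lemma}
\begin{proof}
Consider any profile and the resulting motion of $q$. By (\ref{eq:mono}), $\omega$ does not decrease, and $v_p$ does not increase. Hence $q$ stays committed, with $\theta v_p<\omega\le v_q$, until it reaches $\zeta$. It does so by time $s+L(s)$.

Say that the game \emph{ends} when $v_p=0$ or $d_q=0$. If it ends with $\varphi,\psi\ge0$, then $d_p=0$. So either both vehicles are at the conflict, or $p$ is stopped there and $q$ will reach it. In both cases they collide. Before the end, Lemma~\ref{lem:compare} gives $\varphi+\psi>0$.

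The earliest arrival time $t+E(t)$ of $q$ does not decrease, and its latest arrival time $t+L(t)$ does not increase. While $p$ brakes at rate $\bb$, its predicted trajectory under that rate is unchanged. As $\varphi$ is $\xi$ minus the position of this trajectory at time $t+L(t)$, it does not decrease. Likewise, $\psi$ does not decrease while $p$ brakes at rate $b$.

Let $p$ brake at rate $\bb$ until $\psi=0$, then at rate $b$ until $\varphi=0$, and so on. Precisely, put $s_0=s$. With the profile fixed on $[s_0,s_i)$, extend it forever by the next rate and consider the response. Let $s_{i+1}$ be the first time from $s_i$ on at which the quantity being watched vanishes or the game ends. The response is non-anticipative, so later changes of the profile do not affect the motion up to $s_{i+1}$. By induction, $\varphi,\psi\ge0$ up to every $s_i$.

If the game ends at some $s_i$, there is a collision. Otherwise the $s_i$ converge to some $s_\infty\le s+L(s)$, and we extend the profile arbitrarily from $s_\infty$ on. For this profile, continuity gives $\varphi=\psi=0$ at $s_\infty$. So the game ends at $s_\infty$, again with a collision. \qed
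\end{proof}

\begin{proposition}\label{prop:one}
If $\bb>a+2b$, there are $0<\alpha<\beta\le1/(2b)$, depending only on $a,b,\bb$, such that every $1$-tolerant plan is $(\alpha,\beta)$-exclusive.
\end{proposition}
\begin{proof}
Let $M=a+b$, $\alpha=\eta^3/M$ and $\beta=(1+\eta)\alpha$, for a sufficiently small $\eta\in(0,1)$. How small, and all constants implied below, depend only on $a,b,\bb$. Suppose that at time $t$ the zones of two vehicles contain conflicting positions. We find a time at which Lemma~\ref{lem:capture} applies.

\smallskip\noindent
(a) \emph{Choice of the faulty vehicle.} For each of the two vehicles $c$, we have $\alpha v_c(t)^2\le d_c(t)\le\beta v_c(t)^2$. While it covers this distance, its squared speed changes by at most $2Md_c(t)\le4\eta^3v_c(t)^2$. So in the plan it reaches the conflict after a time
\[
T_c=(1+O(\eta))\,\alpha\,v_c(t).
\]
This includes the case $v_c(t)=0$, where $T_c=0$. Name the vehicles $p,q$ so that $T_p\le T_q$, and let $V=v_q(t)$. Then $V>0$, as the plan is collision-free, and $v_p(t)\le(1+O(\eta))V$.

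Put $S=\eta V/M$, $t_0=t-S$ and $t_1=t+T_p$. Since $q$ started at rest, $t\ge V/a>S$ and so $t_0>0$. On $[t_0,t_1]$ we have
\[
v_q=(1+O(\eta))V,\qquad v_p\le(1+O(\eta))V,\qquad 0\le d_q\le O(\eta)V^2 .
\]
As $\theta<1$, for small $\eta$ the vehicle $q$ is committed throughout $[t_0,t_1]$, and
\begin{equation}\label{eq:speeds}
(1+4\eta)\,\theta\,v_p<\omega\le v_q\qquad\mbox{on }[t_0,t_1].
\end{equation}

\noindent
(b) \emph{We have $\varphi(t_0)\ge0$.} All quantities in this step are taken at $t_0$ unless a time is shown. The claim is clear if $v_p=0$, so let $v_p>0$. Since $d_q(t)>0$, we have $S\le L$. Moreover $d_q\le v_qS+aS^2/2+d_q(t)$ and $d_q(t)\le\beta V^2\le2\eta MS^2$, hence
\[
d_q-v_qS+bS^2/2\le(1+4\eta)MS^2/2 .
\]
By (\ref{eq:speeds}) and Lemma~\ref{lem:compare} with $\mu=1+4\eta$, we get $D_{\bb}(v_p,L)<D_b(v_p,S)$. In the plan, $p$ covers at least $D_b(v_p,S)$ during $[t_0,t]$ without passing the conflict. Thus $d_p\ge D_b(v_p,S)$, and the claim follows.

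\smallskip\noindent
(c) \emph{Choice of the time of the fault.} Since $d_p(t_1)=0$, we have $\varphi(t_1)\le0$. So $\varphi(s)=0$ for some $s\in[t_0,t_1]$. If $v_p(s)=0$ or $d_q(s)=0$, then $\psi(s)=-\varphi(s)=0$. Otherwise $\psi(s)>0$ by Lemma~\ref{lem:compare}. Together with (\ref{eq:speeds}), Lemma~\ref{lem:capture} shows that no response handles a fault of $p$ at time $s$. This contradicts $1$-tolerance. \qed
\end{proof}

\section{Free Space Policies implied by Exclusive Zones}\label{sec:policies}

In this section we fix $0<\alpha<\beta\le1/(2b)$ and define
\begin{equation}\label{eq:K0}
\kappa\eqdef1+2\alpha a,\qquad
K_0\eqdef\sqrt{\kappa+\frac{\kappa^2}{2(\beta-\alpha)\min(a,b)}}\;.
\end{equation}
Given $K>K_0$, cycle $j$ starts at time $j\Delta t$ and is compared with the plan at time $t_j\eqdef j\Delta t/K$.

\subsection{Speed Policies keeping up with a Zone}

\begin{definition}[greedy speed policy]
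A speed policy is greedy if it respects the vehicle contract and, in every cycle,
\begin{enumerate}[label=(\roman*)]
\item $w'\ge w-b\Delta t$ and $y'-y\ge w\Delta t-b\Delta t^2/2$;
\item $w'=w+a\Delta t$ and $y'-y=w\Delta t+a\Delta t^2/2$ whenever these values satisfy the guarantee of the contract.
\end{enumerate}
\end{definition}

The region-based speed policy of \cite[Section 4]{BS22} is greedy. So is the policy that accelerates at rate $a$ when (ii) requires it, and otherwise brakes at rate $b$ until the cycle ends or the vehicle stops.

\begin{lemma}\label{lem:track}
For every $K>K_0$ there is a constant $\Gamma$, depending only on $a,b,\alpha,\beta,K$, with the following property. Let a greedy vehicle $c$ receive a limit position of at least $\Pi_c(t_i)$ in every cycle $i<j$. Then its position at the start of cycle $j$ is at least $\Lambda_c(t_j)-\Gamma\Delta t^2$.
\end{lemma}
\begin{proof}
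We omit the index $c$ and put
\[
M=a+b,\quad m=\frac{\kappa a}{K^2},\quad \bar a=a-m,\quad
H=\frac{(\beta-\alpha)K^2}{\kappa^2},\quad G=\frac1{2\min(\bar a,b)} .
\]
From $K>K_0$ we get $\bar a>0$, $2bH>1$ and $2\bar aH=2(\beta-\alpha)a(K^2-\kappa)/\kappa^2>1$. Thus $H>G$, and we take $\Gamma=9M^2GH/(H-G)$.

At the start of cycle $i$, with the vehicle at position $y$ and speed $w$, define
\[
r=\kappa\,v(t_i)/K,\qquad g=y-\Lambda(t_i),\qquad e=r-w,
\]
\[
\Phi=\min_{\tau\ge0}\,\big(g-e\tau+\bar a\tau^2/2\big)=g-\frac{(e^+)^2}{2\bar a}.
\]
The zone has length $\Pi(t_i)-\Lambda(t_i)=Hr^2$. By $\dot v\le a$ and (\ref{eq:mono}),
\[
r'\le r+m\Delta t,\qquad \Lambda(t_{i+1})-\Lambda(t_i)\le r\Delta t+m\Delta t^2/2 .
\]
With condition (i) and $m\le a$, this gives in every cycle
\begin{equation}\label{eq:cycle}
g'\ge g-(e+M\Delta t)\Delta t,\qquad e'\le e+M\Delta t .
\end{equation}
Initially $r=0$ and $\Phi\ge0$. Since $g\ge\Phi$, it is enough to show that each cycle $i<j$ satisfies $\Phi'\ge\Phi$ or $\Phi'\ge-\Gamma\Delta t^2$. We distinguish three cases.
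\begin{itemize}
\item \emph{Full acceleration satisfies the guarantee.} Then $g'\ge g-e\Delta t+\bar a\Delta t^2/2$ and $e'\le e-\bar a\Delta t$. For every $\tau\ge0$,
\[
g'-e'\tau+\bar a\tau^2/2\;\ge\;g-e(\tau+\Delta t)+\bar a(\tau+\Delta t)^2/2\;\ge\;\Phi,
\]
so $\Phi'\ge\Phi$.

\item \emph{We have $e\le-M\Delta t$.} By (\ref{eq:cycle}), $g'\ge g$ and $e'\le0$, so $\Phi'=g'\ge\Phi$.

\item \emph{Neither of the above holds.} As the limit is at least $\Pi(t_i)$,
\[
\Pi(t_i)-y<w\Delta t+a\Delta t^2/2+B(w+a\Delta t)\le B(w+M\Delta t).
\]
Hence $g\ge Hr^2-G(w+M\Delta t)^2$. Let $\bar e=e+M\Delta t>0$. By (\ref{eq:cycle}),
\[
\Phi'\ge g-\bar e\Delta t-\frac{\bar e^2}{2\bar a}
\ge g-\frac{(\bar e+\bar a\Delta t)^2}{2\bar a}
\ge g-G(e+2M\Delta t)^2 .
\]
The numbers $w+M\Delta t$ and $e+2M\Delta t$ are positive and their sum is $r+3M\Delta t$. Therefore $\Phi'\ge Hr^2-G(r+3M\Delta t)^2$. The minimum of this quadratic in $r$ is $-\Gamma\Delta t^2$. \qed
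\end{itemize}
\end{proof}

\subsection{Free Space Policies given by Passing Orders}

\begin{definition}[passing order]
A passing order is a family of open sets $Y_{pq}\subseteq X_{pq}$, containing no pair $(0,\zeta)$, such that every $(\xi,\zeta)\in X_{pq}$ satisfies $(\xi,\zeta)\in Y_{pq}$ or $(\zeta,\xi)\in Y_{qp}$. Its free space policy computes, from the current positions, the limits
\begin{equation}\label{eq:policy}
\pi_p\eqdef\inf\,\{\,\xi \mid (\xi,\zeta)\in Y_{pq}\mbox{ for some $q\ne p$ and some }\zeta\ge y_q\,\},
\end{equation}
with $\inf\emptyset=\infty$.
\end{definition}

The set $Y_{pq}$ lists the conflicts at which $p$ gives way to $q$. The policy applies a single rule: a free space ends at the first such conflict that the other vehicle has not yet passed.

\begin{proposition}\label{prop:contract}
The free space policy of a passing order gives non-crossing initial free spaces and respects the \Runtime\ contract, whatever speed policies the vehicles use to respect theirs.
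\end{proposition}
\begin{proof}
Initially $\pi_p\ge0=y_p+B(w_p)$. Positions do not decrease, so by (\ref{eq:policy}) limits do not decrease. Suppose that in some cycle $(\xi,\zeta)\in X_{pq}$ with $\xi\in[y_p,\pi_p]$ and $\zeta\in[y_q,\pi_q]$. By symmetry we may assume $(\xi,\zeta)\in Y_{pq}$. Since $\xi>0$ and $Y_{pq}$ is open, $(\xi^*,\zeta)\in Y_{pq}$ for some $\xi^*<\xi$. Then $\pi_p\le\xi^*<\xi$, a contradiction. \qed
\end{proof}

\subsection{Completeness with respect to Tolerant Plans}

We say that the parameters are \emph{above the threshold} if $k\ge2$ and $\bb>b$, or if $k=1$ and $\bb>a+2b$. We then take $\alpha,\beta$ from Proposition~\ref{prop:two} or \ref{prop:one} respectively, so that $K_0$ depends only on $a,b,\bb$. With $\delta\eqdef1-b/\bb$, equation (\ref{eq:K0}) becomes for $k\ge2$
\begin{equation}\label{eq:K0two}
K_0^2=\Big(1+\frac a\bb\Big)+\Big(1+\frac a\bb\Big)^2\,\frac{\max(1,b/a)}{\delta}\,.
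\end{equation}

\begin{theorem}\label{thm:discrete}
Let the parameters be above the threshold, let $K>K_0$, and let $\varepsilon=\Gamma\Delta t^2$ with $\Gamma$ from Lemma~\ref{lem:track}. For every plan that is $k$-tolerant with margin $\varepsilon$, there is a passing order such that:
\begin{itemize}
\item its free space policy respects the \Runtime\ contract;
\item if all vehicles are greedy, then $y_c(j\Delta t)\ge x_c(j\Delta t/K)-\varepsilon$ for all $c$ and $j$.
\end{itemize}
\end{theorem}
\begin{proof}
The plan is $(\alpha,\beta)$-exclusive with margin $\varepsilon$. Thus the intervals $I_c(t)=[\Lambda_c(t)-\varepsilon,\Pi_c(t)]$ are non-crossing for the original conflict sets.

For $\xi\ge0$, the set $A_c(\xi)=\{t\mid\xi\in I_c(t)\}$ is a non-empty compact interval. The times before it are those with $\Pi_c(t)<\xi$, and the times after it are those with $\Lambda_c(t)-\varepsilon>\xi$. If $(\xi,\zeta)\in X_{pq}$, then $A_p(\xi)$ and $A_q(\zeta)$ are disjoint, so one precedes the other. Let
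\[
Y_{pq}=\{(\xi,\zeta)\in X_{pq}\mid \Pi_p(t)<\xi\mbox{ and }\Lambda_q(t)-\varepsilon>\zeta\mbox{ for some }t\}.
\]
This set is open and contains no pair $(0,\zeta)$. It consists of the conflicts for which $A_q(\zeta)$ precedes $A_p(\xi)$. So the sets $Y_{pq}$ form a passing order, and Proposition~\ref{prop:contract} gives the first claim.

For the second, we show by induction that $\pi_p\ge\Pi_p(t_j)$ in cycle $j$, for all $p$. Assume this for all earlier cycles. By Lemma~\ref{lem:track}, at the start of cycle $j$,
\begin{equation}\label{eq:progress}
y_q\ge\Lambda_q(t_j)-\varepsilon\qquad\mbox{for all }q .
\end{equation}
Let $(\xi,\zeta)\in Y_{pq}$ with $\zeta\ge y_q$. By (\ref{eq:progress}), $t_j$ is not after $A_q(\zeta)$. It is therefore before $A_p(\xi)$, that is, $\xi>\Pi_p(t_j)$. By (\ref{eq:policy}), $\pi_p\ge\Pi_p(t_j)$, which completes the induction. The claim follows from (\ref{eq:progress}) and $\Lambda_q\ge x_q$. \qed
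\end{proof}

For example, take $k\ge2$, $a=2.5\,m/s^2$, $b=3.4\,m/s^2$ and $\bb=8\,m/s^2$. Then $K_0<2.33$, and $K=3$ with $\Delta t=0.05\,s$ gives $\varepsilon<0.4\,m$. The margin disappears in continuous time.

\begin{theorem}\label{thm:continuous}
Let the parameters be above the threshold and let $K>K_0$. Every $k$-tolerant plan is $K$-simulated by a free space run in which no vehicle, at any position, is faster than it is at that position in the plan.
\end{theorem}
\begin{proof}
Fix a vehicle $c$ and a period $\Delta t$, and give it the limit $\Pi_c(t_j)$ in cycle $j$. These limits do not decrease. Let it use the greedy policy that either accelerates at rate $a$ or brakes at rate $b$, so that its motion is a trajectory. At the start of cycle $j$, Lemma~\ref{lem:track} and the contract give $y_c\ge\Lambda_c(t_j)-\Gamma\Delta t^2$ and $y_c+B(w_c)\le\Pi_c(t_j)$.

Let $\Delta t\to0$. The speeds start at $0$ and are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit is the speed of a trajectory with
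\[
\Lambda_c(t)\le y_c(Kt)\le y_c(Kt)+B(w_c(Kt))\le\Pi_c(t)\qquad\mbox{for all }t .
\]
As the zones are non-crossing, these trajectories form a free space run. It $K$-simulates the plan because $\Lambda_c\ge x_c$.

Finally, choose $t'\ge t$ with $x_c(t')=y_c(Kt)$. By $\beta\le1/(2b)$ and (\ref{eq:mono}),
\[
y_c(Kt)+B(w_c(Kt))\le x_c(t)+B(v_c(t))\le x_c(t')+B(v_c(t')).
\]
Hence $w_c(Kt)\le v_c(t')$. \qed
\end{proof}

Note that this run obeys every speed limit of the map that the plan obeys. For $k\ge2$, the proofs never compare the parameters of two vehicles. So in that case both theorems also hold when each vehicle has its own $a$, $b$ and $\bb>b$, with the largest of the corresponding constants $K_0$ and $\Gamma$.

\section{Exactness of the Thresholds}\label{sec:limits}

We now construct tolerant plans that no free space run can follow closely. In both constructions each vehicle has its own road, and roads meet only in junctions that admit one vehicle at a time. Multiplying lengths by $\lambda^2$ and times by $\lambda$ preserves accelerations. The junctions can therefore be given any fixed length, at the expense of high speeds.

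\subsection{Small Braking Uncertainty}

\begin{proposition}\label{prop:lowtwo}
If $n\ge1$ is an integer with $2a\delta n\le b$, then for every $k$,
\[
K_k\ge\sqrt{\frac{an}{2(a+b)}}\,.
\]
\end{proposition}
\begin{proof}
Take $n$ vehicles and one junction, which occupies the interval $(2i-2,\,2i-1)$ of the itinerary of vehicle $i$. In the plan, $x_i(t)=at^2/2$ for all $i$. Two vehicles can be in the junction together only if their positions differ by more than $1$.

All vehicles reach position $2n$ at time $2\sqrt{n/a}$, and later faults are harmless. After an earlier fault, let all healthy vehicles brake at rate $b$. The common speed at that moment satisfies $v^2\le4an$, and all decelerations are in $[b,\bb]$. So positions never differ by more than $v^2/(2b)-v^2/(2\bb)\le2a\delta n/b\le1$. The plan is thus $k$-tolerant for every $k$.

Consider a free space run that $K$-simulates it, and a vehicle whose junction interval is $(z,z+1)$. Let $s$ be the last time at which $y+B(w)\le z$. From $s$ until the vehicle reaches $z+1$, the interval $[y,y+B(w)]$ meets the junction. These open time intervals are therefore disjoint for distinct vehicles. Moreover,
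\[
y(s+\tau)-z\le-\frac{w(s)^2}{2b}+w(s)\tau+\frac{a\tau^2}2\le\frac{(a+b)\tau^2}2,
\]
so each of them lasts at least $\sqrt{2/(a+b)}$. Hence $2K\sqrt{n/a}\ge n\sqrt{2/(a+b)}$. \qed
\end{proof}

\subsection{Dodging a Single Fault}

The next construction lets vehicles cross in close succession, in order of decreasing speed. A slower vehicle has more control over its arrival time, which is what handles the boundary case $\bb=a+2b$.

\begin{proposition}\label{prop:lowone}
Let $\bb\le a+2b$. For every $n\ge2$ there is a $1$-tolerant plan, with $n$ vehicles and $n$ junctions, that can be $K$-simulated by a free space run only if
\[
K\ge\frac{n-1}{(2+2/a)\sqrt{12(a+b)\,n}}\,.
\]
\end{proposition}
\begin{proof}
Fix speeds $2\ge V_1>\dots>V_n\ge1$. Vehicle $i$ accelerates uniformly to $V_i$ during $[0,2/a]$ and then cruises. Let $h>0$ be sufficiently small, depending on $n,a,b,\bb$ and the $V_i$; the implied constants below depend on the same data. Put
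\[
t_{ij}=2/a+j/n+ih,\qquad z_{ij}=x_i(t_{ij})\qquad(1\le i,j\le n).
\]
Junction $j$ occupies the interval $(z_{ij},z_{ij}+h^2)$ of itinerary $i$. In the plan, vehicle $i$ crosses it within $[t_{ij},t_{ij}+h^2]$, so there is no collision.

\smallskip\noindent
(a) \emph{The plan is $1$-tolerant.} Let vehicle $p$ fail at time $s$. It is never ahead of its plan afterwards, since planned speeds do not decrease. For a junction $j$, let $T=t_{pj}-s$. Put $T_1=\sqrt{h/(4\bb)}$ and $T_2=2\sqrt{nh/b}$.
\begin{itemize}
\item If $T<T_1$, then at time $t_{pj}+h/2$ vehicle $p$ is at most $\bb(T_1+h/2)^2/2\le h/4$ behind its plan. It has therefore left the junction. So it meets no vehicle that crosses as planned.
\item If $T>T_2$, then at time $t_{pj}$ it is at least $bT_2^2/2=2nh$ behind its plan. As its speed is at most $2$, it does not enter before $t_{pj}+nh$. By then all vehicles that cross as planned have left.
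\end{itemize}
If every junction falls under one of these cases, the healthy vehicles keep to the plan. Otherwise exactly one junction $j$ has $T\in[T_1,T_2]$, and $T=\Theta(\sqrt h)$. At time $s$ all vehicles are then cruising and have passed the earlier junctions. Vehicles $i<p$ keep to the plan and leave junction $j$ before $p$ arrives.

With a constant acceleration $u\in[-\bb,a]$, vehicle $i$ reaches junction $j$ after the time $\tau$ given by $V_i\tau+u\tau^2/2=V_i\,(T+(i-p)h)$, that is,
\[
\tau=T+(i-p)h-\frac{uT^2}{2V_i}+O(h^{3/2}).
\]
It crosses in time $O(h^2)$. For every braking profile, $p$ lies between the trajectories with $u=-\bb$ and $u=-b$. So it can occupy the junction only within a fixed time window of length
\[
\frac{(\bb-b)T^2}{2V_p}+O(h^{3/2})\;\le\;\frac{(a+b)T^2}{2V_p}+O(h^{3/2}).
\]
By choosing $u\in[-b,a]$, a vehicle $i>p$ can enter at any time in an interval of length $(a+b)T^2/(2V_i)-O(h^{3/2})$. Since $V_i<V_p$, this exceeds the length of the window by $\Omega(h)$. The crossing of any other healthy vehicle rules out only a set of entry times of measure $O(h^2)$. We can thus choose the accelerations of vehicles $p+1,\dots,n$ in turn so that no two vehicles meet in junction $j$.

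After crossing, these vehicles deviate from the plan by $O(h)$ in position and $O(\sqrt h)$ in speed. Cubic interpolation returns them to the plan within time $1/(2n)$, using accelerations $O(\sqrt h)$. They cross the later junctions as planned, and there $T>T_2$. The response depends only on $p$ and $s$, so it is non-anticipative.

\smallskip\noindent
(b) \emph{Free space runs are slow.} Consider a free space run that $K$-simulates the plan. Every vehicle $i$ reaches $z_{in}$ by time $F=K(2+2/a)$. Let $w_{ij}$ be its speed when it first reaches $z_{ij}$.

Suppose $w_{ij}>0$. Let $\ell$ be the time elapsed since its stopping position was last equal to $z_{ij}$, and let $w$ be its speed at that earlier moment. Then $w^2/(2b)\le w\ell+a\ell^2/2$, which gives $w\le(2b+a)\ell$. Hence $w_{ij}\le w+a\ell\le2(a+b)\ell$. During these $\ell$ time units, the interval from the vehicle to its stopping position meets junction $j$. Such periods are disjoint for distinct vehicles, so
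\[
\sum\nolimits_i w_{ij}\le2(a+b)F\qquad\mbox{for every }j .
\]
Consequently, some vehicle $i$ has $\sum_jw_{ij}\le2(a+b)F$. Let $\tau_j$ be the time between its first arrivals at $z_{ij}$ and $z_{i,j+1}$, so that $\sum_{j<n}\tau_j\le F$. For some $j<n$,
\[
\frac{w_{ij}}{2(a+b)}+\tau_j\le\sigma,\qquad\mbox{where }\sigma=\frac{2F}{n-1}.
\]
The distance between these two positions is $V_i/n\ge1/n$. Therefore
\[
1/n\le w_{ij}\tau_j+a\tau_j^2/2\le3(a+b)\sigma^2,
\]
which is the stated bound on $K$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $a>0$ and $\bb\ge b>0$.
\begin{enumerate}[label=(\roman*)]
\item For $k\ge2$, free spaces are complete for $k$ faults if and only if $\bb>b$. For fixed $a$ and $b$, $K_k=\Theta((1-b/\bb)^{-1/2})$ as $\bb$ decreases to $b$.
\item Free spaces are complete for one fault if and only if $\bb>a+2b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:continuous} gives completeness above the thresholds, and (\ref{eq:K0two}) gives $K_k=O(\delta^{-1/2})$ for $k\ge2$. If $\bb=b$, Proposition~\ref{prop:lowtwo} applies to every $n$, so $K_k=\infty$. For small $\delta>0$ it applies with $n=\lfloor b/(2a\delta)\rfloor$, so $K_k=\Omega(\delta^{-1/2})$. If $\bb\le a+2b$, Proposition~\ref{prop:lowone} gives $K_1=\infty$. \qed
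\end{proof}

\section{Discussion}\label{sec:discussion}

Free spaces were introduced as a sufficient condition for safety. Above the thresholds of Theorem~\ref{thm:main} they are also without loss of generality, up to a constant factor in time. Relative braking, space-time reservations and centrally planned evasive maneuvers along the itineraries can gain at most this factor, however large the map, the fleet or the speeds.

The transformation also strengthens safety. The plan need only tolerate one or two stops with bounded deceleration, given an instantaneous global response. By Proposition~\ref{prop:contract}, the derived policy is safe when any number of vehicles slow down or stop, however abruptly. Moreover, the limit (\ref{eq:policy}) is an infimum over conflicts, each involving two vehicles. The conflicts can therefore be divided among local runtimes, each vehicle obeying the nearest limit it receives. For a given passing order, this realizes without further loss the distributed coordination suggested in \cite{BS22}.

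The results have limits. The factor is constant but can matter in practice, and we have determined only its order of growth, for $k\ge2$. The constants of Proposition~\ref{prop:one} are not optimized. Plans use decelerations of at most $b$, and the single-fault threshold is proved for identical vehicles that keep to their itineraries. Allowing healthy vehicles to swerve does not affect Proposition~\ref{prop:two}, but may change that threshold. Finally, Theorem~\ref{thm:discrete} shows that a good passing order exists and extracts it from a plan. Computing one directly from the itineraries is a separate scheduling problem, which we have not addressed.

\end{document}
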